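\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\L{\mathbb{L}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\V{\mathcal{V}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cC{\mathcal{C}}
\def\one{\mathbf{1}}

\title{Sharp Deviation Bounds for Adaptive Wavelet Density Estimation\\ Without a Known Sup-Norm Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the failure probability of an oracle inequality can be in wavelet density estimation on the real line, for the squared $\L^2$ loss and a bounded, compactly supported orthonormal scaling function. Hoang, Nguyen and Nguyen obtained the probability $2n^{-p}$ for Penalized Comparison to Overfitting (PCO), with a penalty that depends on a bound for the density. We consider estimators that are given neither such a bound nor the confidence level. One of them can satisfy the same inequality, with remainder $(x+\ln n)/n$ and failure probability $e^{-x}$ for all $1\le x\le x_n$, if and only if $x_n=O(\sqrt n)$.

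We then determine the optimal tail beyond this threshold. Suppose that an estimator satisfies a risk oracle inequality over all bounded densities $f$, with leading constant $C>1$ and remainder of order $(1+\|f\|_\infty)^2\ln n/n$. Then, at each bounded density, its loss exceeds $t$ with probability at least
\[
(t\sqrt n)^{-(1+o(1))\sqrt{Cn/\Gamma_C}},
\]
provided that $t$ is large compared with $n^{-1/2}$ and the oracle risk, and small compared with $(\ln n)^{-2}$. Here $\Gamma_C$ is a variational constant of the scaling function. A new selection rule approaches this exponent arbitrarily closely. Finally, we compute the exact exponent of PCO. For its leading constant, it is optimal with the Haar system and suboptimal with every continuous scaling function.
\end{abstract}

\section{Introduction}

An oracle inequality says that a data-driven estimator is almost as accurate as the best member of a given collection. Its strength depends on the leading constant, on the remainder, and on the probability of the event where it fails. In Gaussian models, a remainder of order $x/n$ buys a failure probability $e^{-x}$ for every $x$. In density estimation the noise is neither Gaussian nor of known size, and it is less clear what can be achieved.

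Penalized least-squares selection of projection density estimators goes back to Birg\'e and Massart \cite{BM}; see also \cite{Massart}, and \cite{Birge} for the role of the sup-norm of the density. Lerasle \cite{Lerasle} identified the minimal and optimal penalties. Lerasle, Magalh\~aes and Reynaud-Bouret \cite{LMRB} extended this theory to general kernels. Their Theorem~3.1 covers every $x\ge1$, but its remainder is of order $x^2/n$. Lacour, Massart and Rivoirard \cite{LMR} introduced Penalized Comparison to Overfitting (PCO) for bandwidth selection. The lower bounds of \cite{Lerasle,LMRB,LMR} describe what happens when the penalty is too small. They do not give the probability that a well-calibrated rule fails.

Recently, Hoang, Nguyen and Nguyen \cite{HNN} applied PCO to the resolution level of a wavelet estimator on $\R$. Their Theorem~4.1 is an oracle inequality with remainder of order $\ln n/n$ and failure probability $2n^{-p}$. Their Theorem~4.2 is an oracle inequality for the risk. In both, the penalty constant must exceed a threshold of order $p(1+\|f\|_\infty)$. They also report that the largest level is never selected in their simulations. One may therefore ask how far the probability can be reduced, whether this can be done without a bound on $f$, and how rare the selection of the largest level really is.

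Our contribution is threefold.
\begin{enumerate}
\item We show that, for estimators which are given neither a bound on $f$ nor the confidence level, the inequality of \cite{HNN} extends to all $x\le x_n$ exactly when $x_n=O(\sqrt n)$. The impossibility holds for all estimators, even if the constants depend on $\|f\|_\infty$ in an arbitrary way.
\item For losses well above $n^{-1/2}$ and the oracle risk, and well below $(\ln n)^{-2}$, we find the exact trade-off between the leading constant of a risk oracle inequality and the tail of the loss. The lower bound holds at each fixed bounded density, and not only at a least favourable one.
\item In the same range we compute the tail of PCO for every fixed penalty constant $\lambda>0$, including the values prescribed in \cite{HNN}. If the oracle risk is $o((\ln n)^{-2})$, the largest level is selected with probability $\exp\{-(c+o(1))\sqrt n\ln n\}$, with $c$ explicit.
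\end{enumerate}

The mechanism is the following. Suppose that $a\sqrt n$ extra observations fall in an interval of length $2^{-N}$. They contribute about $a^22^N/n$ to the squared norm of the estimator, which is the order of its variance. For large $a$, an oracle inequality forces any estimator to treat such a cluster as a real peak. But when $2^N\gg\sqrt n$, the cluster arises by chance with probability about $(2^N/\sqrt n)^{-a\sqrt n}$, far more often than a Gaussian approximation predicts.

Several of these ideas have antecedents. Devroye, Lerasle, Lugosi and Oliveira \cite{DLLO} showed that sub-Gaussian estimation of a mean at many confidence levels at once requires prior information, for instance on the variance. Our first theorem is in the same spirit. Our lower bounds use Bahadur's change of measure \cite{Bahadur}. That the upper tail of a pair count can be produced by a single cluster is known from the work of Chatterjee and Harel \cite{CH} on random geometric graphs. Discarding a few observations in order to control the others is reminiscent of the deletion method \cite{JR}. Here we need a two-sided version of the cluster phenomenon, for signed kernels at two levels at once, and we prove it by a martingale argument. To our knowledge, the necessity of the threshold, the optimal trade-off and the exact tail of PCO are new.

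\medskip
Section~\ref{sec:construction} recalls the estimators and defines the constants $\Gamma_C$. Section~\ref{sec:selection} describes PCO and the new rule. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\bigskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\L^2(\R)$. Under $\P_f$, the variables $X_1,\dots,X_n$ are independent with density $f$, and $\nu_n(u)=n^{-1}\sum_iu(X_i)-\int uf$. The letter $c$ denotes positive constants that depend only on the scaling function. Constants implied by $O(\cdot)$ and $\asymp$ may also depend on other fixed quantities, but never on $n$ or on the level. Finally, $\Lambda(x)=(1-|x|)_+$ and $\Lambda_\delta(x)=\delta^{-1}\Lambda(x/\delta)$.

\section{The collection of wavelet projection estimators}\label{sec:construction}

\subsection{Projection kernel and estimators}

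Throughout the paper, $\varphi$ is a real scaling function of an orthonormal multiresolution analysis $(\V_N)$ of $\L^2(\R)$, and it satisfies the two conditions of \cite{HNN}:
\begin{itemize}
\item[\textbf{(A1)}] $\varphi$ vanishes outside $[-A,A]$, for an integer $A\ge1$;
\item[\textbf{(A2)}] $\|\varphi\|_\infty\le\Phi_0<\infty$.
\end{itemize}
Let $\varphi_{N,k}=2^{N/2}\varphi(2^N\cdot-k)$ and $K_N(x,y)=\sum_k\varphi_{N,k}(x)\varphi_{N,k}(y)$. The orthogonal projection onto $\V_N$ is denoted by $P_N$. For a finite measure $\pi$ we set $P_N\pi=\int K_N(y,\cdot)\,\pi(dy)$. The estimators and the candidate levels are
\[
\widehat f_N=\frac1n\sum_{i=1}^nK_N(X_i,\cdot),\qquad
\cN=\{0,\dots,N_{\max}\},\qquad N_{\max}=\bigl\lfloor\log_2\bigl(n/(\ln n)^2\bigr)\bigr\rfloor .
\]

The function $G(x)=K_0(x,x)$ is $1$-periodic with mean $1$. Its essential supremum $\Gamma$, which also appears in the sup-norm theory of these estimators \cite{GN,Bull}, satisfies
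\[
1\le\Gamma\le C_\varphi:=(2A+1)\Phi_0^2 .
\]
For a bounded density $f$, write $f_N=P_Nf$ and
\[
v_N=\frac{2^N}{n},\qquad b_N=\|f-f_N\|^2,\qquad \tau_N=\int G(2^Nx)f(x)\,dx,\qquad r_N=b_N+\tau_Nv_N .
\]
We write $b_N(f)$, $\tau_N(f)$ and $r_N(f)$ when the density must be specified. The two benchmarks are
\[
R_n(f)=\min_{N\in\cN}r_N(f),\qquad
\cO_n(f)=\min_{N\in\cN}\bigl(\|\widehat f_N-f\|^2+v_N\bigr).
\]
Since $\E\|\widehat f_N-f\|^2=r_N-\|f_N\|^2/n$, the first is the oracle risk up to $\|f\|_\infty/n$. The second is the random benchmark of \cite[Theorem~4.1]{HNN}.

\subsection{Technical facts}

After changing $\varphi$ on a null set, we may assume that $G\le\Gamma$ everywhere. Then
\begin{equation}\label{eq:kernel}
|K_N(x,y)|\le\Gamma2^N\one_{\{|x-y|\le2A2^{-N}\}},\qquad \|P_N\pi\|^2\le\Gamma2^N|\pi|^2,
\end{equation}
where $|\pi|$ is the total variation of $\pi$. It is classical that $\sum_k\varphi(x-k)=\int\varphi=\pm1$ almost everywhere \cite{Daubechies}. Hence $\int K_N(x,y)\,dy=1$ and $G(x)\ge1/(2A+1)$ for almost every $x$. Together with \eqref{eq:kernel}, this gives
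\begin{equation}\label{eq:facts}
v_N\le(2A+1)\,r_N,\qquad \|P_Nu\|_\infty\le c\|u\|_\infty,\qquad
\|u-P_Nu\|_q\le c\,2^{-N}\|u'\|_q\quad(q=2,\infty),
\end{equation}
the last bound being for Lipschitz $u$. By Fej\'er's lemma on periodic averages,
\begin{equation}\label{eq:fejer}
\tau_N(f)\to1\quad\text{as }N\to\infty,\text{ for each fixed density }f.
\end{equation}

\subsection{The constants $\Gamma_C$}

Let $\mathcal P$ be the set of bounded, compactly supported probability densities. For $C\ge1$ put
\[
\Psi_C(u)=C\|P_0u\|^2-(C-1)\|u\|^2=\|u\|^2-C\|u-P_0u\|^2 ,
\]
and, for an integer $j\ge0$,
\[
\Gamma_C=\sup_{s\in\mathcal P}\Psi_C(s),\qquad \Gamma_{C,j}=\sup_{s\in\mathcal P}\Psi_C(P_js).
\]
For a peak of shape $s$, the number $\Psi_C(s)$ is the cost of ignoring the peak, minus $C$ times the squared bias left after estimating it at level $0$.

\begin{lem}\label{lem:constants}
\begin{itemize}
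\item[(i)] $0<\Gamma_C\le\Gamma_1=\Gamma$, and $C\mapsto\Gamma_C$ is continuous on $(1,\infty)$.
\item[(ii)] $\Gamma_{C,j}$ decreases to $\Gamma_C$ as $j\to\infty$.
\item[(iii)] For the Haar system, $\Gamma_C=1$ for all $C$. If $\varphi$ is continuous, $\Gamma_C<\Gamma$ for all $C>1$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By \eqref{eq:kernel}, $\Psi_C(s)\le\|P_0s\|^2\le\Gamma$. If $x$ is a Lebesgue point of all the $\varphi_{0,k}$, then $\|P_0\Lambda_\delta(\cdot-x)\|^2\to G(x)$ as $\delta\to0$. Hence $\Gamma_1=\Gamma$. As $\delta\to\infty$, \eqref{eq:facts} gives $\|\Lambda_\delta-P_0\Lambda_\delta\|=o(\|\Lambda_\delta\|)$, so $\Gamma_C>0$. Continuity follows from convexity in $C$.

(ii) The sequence is nonincreasing and bounded below by $\Gamma_C$, and it is constant if $C=1$. Let $C>1$. Choose $s_j\in\mathcal P$ such that $u_j=P_js_j$ satisfies $\Psi_C(u_j)\ge(1-1/j)\Gamma_{C,j}$. Then $\|u_j\|^2\le C\Gamma/(C-1)$. Let $T_\delta$ denote convolution with $\Lambda_\delta$, for $\delta\le1$. For $z\in\L^2$, \eqref{eq:facts} gives
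\[
|\langle T_\delta(s_j-u_j),z\rangle|=|\langle s_j,(I-P_j)T_\delta z\rangle|\le c\,2^{-j}\|\Lambda_\delta'\|\,\|z\| .
\]
Thus $\|T_\delta s_j-T_\delta u_j\|\to0$ for fixed $\delta$. Since $\varphi-T_\delta\varphi$ is supported in $[-A-1,A+1]$, the operator $(I-T_\delta)P_0$ has norm at most
\[
\omega(\delta)=\sqrt{2A+3}\,\|\varphi-T_\delta\varphi\|,
\]
and so does its adjoint $P_0(I-T_\delta)$. Moreover $\|T_\delta u_j\|\le\|u_j\|$ and $T_\delta s_j\in\mathcal P$. Therefore, as $j\to\infty$,
\[
\Gamma_C\ge\Psi_C(T_\delta s_j)=\Psi_C(T_\delta u_j)+o(1)\ge\Psi_C(u_j)-2C\omega(\delta)\|u_j\|^2+o(1).
\]
The claim follows because $\omega(\delta)\to0$ as $\delta\to0$.

(iii) For the Haar system $\Gamma=1$, and $s=\one_{[0,1]}$ gives $\Psi_C(s)=1$.

Let $\varphi$ be continuous, and suppose that $\Gamma_C=\Gamma$ for some $C>1$. Along a maximizing sequence $s$, the functions $u=P_0s$ satisfy $\|u\|^2\to\Gamma$ and $\|u-s\|\to0$. We have $|u|\le\Gamma$, $\int su=\|u\|^2$ and $u^2\le|u|s+|u||u-s|$. Hence
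\[
\int u^2(\Gamma-u)\le\Gamma\bigl(\Gamma-\|u\|^2\bigr)+2\Gamma\|u\|\,\|u-s\|\longrightarrow0 .
\]
On the other hand, $u$ is continuous with compact support and $\max u\ge\|u\|^2$. So $u$ eventually takes the value $\Gamma/2$. The functions $u$ are uniformly equicontinuous, because $K_0$ is uniformly continuous. The integral of the nonnegative function $u^2(\Gamma-u)$ is therefore bounded away from $0$, a contradiction.
\end{proof}

\section{Selection of the resolution level}\label{sec:selection}

As shown in \cite[Section~3]{HNN}, the PCO level with parameter $\lambda$ is
\begin{equation}\label{eq:pco}
\widehat N\in\operatorname*{arg\,min}_{N\in\cN}\bigl\{-\|\widehat f_N\|^2+\kappa v_N\bigr\},\qquad \kappa=(\lambda+1)C_\varphi .
\end{equation}
We assume that $\kappa>1$, which holds for every $\lambda>0$. Ties are broken in any measurable way.

To define the second rule, put
\[
\widehat\tau_N=\frac1n\sum_{i=1}^nG(2^NX_i),\qquad \widehat Q_N=\|\widehat f_N\|^2-\widehat\tau_Nv_N .
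\]
For $D\ge1$ and an integer $j\ge0$, let
\begin{equation}\label{eq:new}
\widetilde N\in\operatorname*{arg\,min}_{N\in\cN}\Bigl\{-\widehat Q_N+D\,\widehat\tau_Nv_N+(D-1)\bigl(\widehat Q_{N+j}-\widehat Q_N\bigr)\Bigr\}.
\end{equation}
For $D=1$ this is the empirical penalty studied in \cite{LMRB}. The last term compares level $N$ with an overfitting reference $N+j$ that moves with $N$. It penalizes a level that resolves a cluster only in part.

The two rules can be analysed together. Set
\[
W_N=\|\widehat f_N-f_N\|^2,\qquad \xi_N=W_N-\widehat\tau_Nv_N,\qquad L_N=2\nu_n(f-f_N).
\]
The spaces are nested, so almost surely $W_N$ is nondecreasing in $N$. Moreover,
\[
\|\widehat f_N-f\|^2=b_N+W_N,\qquad \widehat Q_N=\|f\|^2+2\nu_n(f)-b_N-L_N+\xi_N .
\]
Up to a term independent of $N$, both criteria are therefore equal to
\begin{equation}\label{eq:common}
\cC(N)=D(b_N+L_N-\xi_N)-(D-1)(b_{N+j}+L_{N+j}-\xi_{N+j})+\rho(\widehat\tau_N)\,v_N .
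\end{equation}
For PCO, $D=1$, $j=0$ and $\rho(\tau)=\kappa-\tau$. For the rule \eqref{eq:new}, $\rho(\tau)=D\tau$.

\section{Main results}\label{sec:results}

Conditions (A1)--(A2) are assumed in all statements. An \emph{estimator} is any sequence $(\widetilde f_n)$ of measurable $\L^2$-valued functions of the sample. It need not belong to the collection.

Our first result gives the range of confidence levels that can be reached without a bound on the density.

\begin{thm}[Confidence threshold]\label{thm:threshold}
Let $(x_n)$ be a sequence with $x_n\ge1$. The following are equivalent.
\begin{itemize}
\item[(a)] There is an estimator $(\widetilde f_n)$ with the following property. For every $U>0$ there are $C_U$ and $n_U$ such that
\begin{equation}\label{eq:hp}
\P_f\Bigl(\|\widetilde f_n-f\|^2>C_U\Bigl[\cO_n(f)+\frac{x+\ln n}{n}\Bigr]\Bigr)\le e^{-x}
\end{equation}
for all $n\ge n_U$, all densities $f$ with $\|f\|_\infty\le U$, and all $x\in[1,x_n]$.
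\item[(b)] $x_n=O(\sqrt n)$.
\end{itemize}
If $x_n\le B\sqrt n$, then PCO has property (a) for every $\kappa\ge1+2\Gamma(5+3B)^2$.
\end{thm}

Theorem~4.1 of \cite{HNN} has the form \eqref{eq:hp} with $x=p\ln n$. The positive half of Theorem~\ref{thm:threshold} removes the dependence of the penalty on $p$ and $U$, by the standard argument of \cite{BM,Massart}. The new part is that no estimator can go further.

\medskip
We now describe the tail of the loss beyond the threshold. Put
\[
\delta_n(g)=(1+\|g\|_\infty)^2\,\frac{\ln n}{n}.
\]
We say that an estimator \emph{has leading constant $C$} if there is $C'<\infty$ such that, for all large $n$,
\begin{equation}\label{eq:risk}
\E_g\|\widetilde f_n-g\|^2\le C\,R_n(g)+C'\delta_n(g)\qquad\text{for every bounded density }g.
\end{equation}
This is an inequality of the type of \cite[Theorem~4.2]{HNN}, in which the estimator and the constant $C$ do not depend on a bound for $g$.

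A sequence $(t_n)$ is \emph{admissible} for a bounded density $f$ if
\begin{equation}\label{eq:admissible}
\frac{t_n}{\max\{R_n(f),\,n^{-1/2}\}}\to\infty\qquad\text{and}\qquad t_n(\ln n)^2\to0 .
\end{equation}
On the Besov classes of \cite{HNN}, one has $R_n(f)=O(n^{-2r/(2r+1)})$. There $t_n=n^{-\beta}$ is admissible whenever $0<\beta<\min\{\frac12,\frac{2r}{2r+1}\}$. We define the \emph{tail exponent} $I_n=I_n(\widetilde f_n,f,t_n)$ by
\[
\P_f\bigl(\|\widetilde f_n-f\|^2>t_n\bigr)=(t_n\sqrt n)^{-I_n\sqrt n}.
\]
A sub-Gaussian bound, with an exponent proportional to $nt_n$, would force $I_n\to\infty$.

\begin{thm}[Optimal tail exponent]\label{thm:frontier}
Let $C>1$.
\begin{itemize}
\item[(i)] If an estimator has leading constant $C$, then for every bounded density $f$ and every admissible $(t_n)$,
\[
\limsup_{n\to\infty}I_n\le\sqrt{C/\Gamma_C}.
\]
\item[(ii)] For every $\varepsilon>0$ there are $D\in(1,C)$ and $j$, depending only on $C$, $\varepsilon$ and $\varphi$, such that $\widehat f_{\widetilde N}$ has leading constant $C$ and, for every bounded density $f$ and every admissible $(t_n)$,
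\[
\liminf_{n\to\infty}I_n\ge\sqrt{C/\Gamma_C}-\varepsilon .
\]
\end{itemize}
\end{thm}

In the range \eqref{eq:admissible}, the best possible tail is thus of Pareto type, with index $\sqrt{Cn/\Gamma_C}$. The index does not depend on $f$, however smooth $f$ may be. It can be raised only by accepting a worse leading constant.

The next theorem does not assume \eqref{eq:risk}. In particular, it covers penalties that have been tuned with a known bound on $f$.

\begin{thm}[Exact tail of PCO]\label{thm:pco}
Fix $\kappa>1$ and let $a_\kappa=\sqrt{(\kappa-1)/\Gamma}$. For every bounded density $f$ and every admissible $(t_n)$, the estimator $\widehat f_{\widehat N}$ satisfies $I_n\to a_\kappa$. Moreover, if $R_n(f)=o((\ln n)^{-2})$, then
\begin{equation}\label{eq:nmax}
\P_f(\widehat N=N_{\max})=\exp\Bigl\{-\Bigl(\frac{a_\kappa}{2}+o(1)\Bigr)\sqrt n\,\ln n\Bigr\}.
\end{equation}
\end{thm}

For example, suppose that $R_n(f)=O(n^{-1/2})$, and let $x=\beta\sqrt n\ln n$ with $0<\beta<a_\kappa/2$. The quantile of order $1-e^{-x}$ of the loss of PCO is then $n^{-1/2+\beta/a_\kappa+o(1)}$. This exceeds $x/n$ by a power of $n$.

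\begin{cor}\label{cor:compare}
\begin{itemize}
\item[(i)] Take the Haar system and $\kappa\ge2$, which includes every $\lambda>0$. Then PCO has leading constant $C$ for every $C>\kappa-1$. Every estimator with this property satisfies $\limsup I_n\le a_\kappa$, for all bounded $f$ and admissible $(t_n)$.
\item[(ii)] Let $\varphi$ be continuous. If PCO has leading constant $C>1$, then
\[
a_\kappa\le\sqrt{C/\Gamma}<\sqrt{C/\Gamma_C}.
\]
Hence some rule \eqref{eq:new} has leading constant $C$ and a strictly larger tail exponent.
\end{itemize}
\end{cor}

Part (ii) applies to all Daubechies scaling functions with at least two vanishing moments, including the one used in the simulations of \cite{HNN}. Theorems~\ref{thm:frontier} and~\ref{thm:pco} are asymptotic statements at a fixed density. They do not give the constants in the transition zone $t_n\asymp n^{-1/2}$.

\section{Proofs}\label{sec:proofs}

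We first establish four auxiliary results. The first describes the typical behaviour of the criteria, the next two describe their large deviations, and the last constructs the alternatives for the lower bounds. We write
\[
\ell_N=\ln(\sqrt n\,v_N)=\ln(2^N/\sqrt n),\qquad c_N=Db_N-(D-1)b_{N+j}+\rho(\tau_N)v_N .
\]

\begin{lem}\label{lem:typical}
Consider either criterion \eqref{eq:common}, and let $\eta>0$. There is a constant $C'$, independent of $f$ and $n\ge3$, with the following property. For every bounded density $f$ there is a random variable $\Delta\ge0$ such that $\E_f\Delta\le C'\delta_n(f)$ and
\[
|\cC(N)-c_N|+\bigl|\|\widehat f_N-f\|^2-r_N\bigr|\le\eta\,r_N+\Delta\qquad\text{for all }N\in\cN .
\]
\end{lem}

\begin{proof}
Let $U=\|f\|_\infty$ and $Z_i=K_N(X_i,\cdot)-f_N$. Then
\[
\xi_N=\frac1{n^2}\sum_{i\ne l}\langle Z_i,Z_l\rangle+\frac1{n^2}\sum_i\bigl(\|f_N\|^2-2f_N(X_i)\bigr).
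\]
The first term is a degenerate $U$-statistic. Its second moment is at most $2n^{-2}\E K_N(X_1,X_2)^2\le2\Gamma Uv_N/n$. The second term is bounded by $cU/n$. Therefore
\[
\E\xi_N^2\le\frac{c(1+U)^2v_N}{n}.
\]
We also have $\E L_N^2\le4Ub_N/n$ and $\E(\widehat\tau_N-\tau_N)^2\le\Gamma^2/n$.

Fix $\theta\in(0,1)$. Since $(|y|-u)_+\le y^2/(4u)$ for $u>0$, and $v_N\le2^j$ for $N\le N_{\max}+j$, the variable
\[
\Delta_0=\sum_{N=0}^{N_{\max}+j}\Bigl[(|L_N|-\theta b_N)_++(|\xi_N|-\theta v_N)_++v_N\bigl(|\widehat\tau_N-\tau_N|-\theta\bigr)_+\Bigr]
\]
has expectation $O(\delta_n(f)/\theta)$, uniformly in $f$. Now $b_{N+j}\le b_N\le r_N$ and $v_{N+j}\le2^j(2A+1)r_N$. So the quantity to be bounded is at most $C''(\theta r_N+\Delta_0)$, where $C''$ depends only on $D$, $j$ and $A$. It remains to take $\theta\le\eta/C''$.
\end{proof}

The next proposition is the main tool. At our scale of probabilities, it says that a deviation of $\xi_N$ is entirely due to a small part of the sample.

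\begin{proposition}\label{prop:cluster}
Fix a bounded density $f$, $a>0$, $\eta\in(0,1)$ and $j\ge0$. There is $\ell_*<\infty$ such that the following holds for all $n$ and all $N\in\cN$ with $\ell_N\ge\ell_*$. With probability at least $1-\exp\{-(1-\eta)a\sqrt n\,\ell_N\}$, there is a set $J$ of at most $a\sqrt n$ indices such that the measure $\pi=n^{-1}\sum_{i\in J}\delta_{X_i}$ satisfies
\[
\bigl|\xi_M-\|P_M\pi\|^2\bigr|\le\eta\,v_M\quad\text{and}\quad|\widehat\tau_M-1|\le\eta\qquad\text{for }M\in\{N,N+j\}.
\]
\end{proposition}

\begin{proof}
Write $\ell=\ell_N$ and $U=\|f\|_\infty$. All limits are taken as $\ell\to\infty$. Since $\ell\le\frac12\ln n$, this forces $n\to\infty$ and $N\to\infty$. Put
\[
h=\lceil\sqrt n/\ell^2\rceil,\qquad q=\lceil a\ell^2\rceil .
\]
Then $n2^{-N}=\sqrt n\,e^{-\ell}\le h\le2\sqrt n/\ell^2$ and $qh\ge a\sqrt n$.

Call \emph{cells} the intervals $[k2^{-N},(k+1)2^{-N})$, $k\in\Z$. Let $F_i$ be the union of the cells that contain at least $h$ of the points $X_1,\dots,X_i$, with $F_0=\emptyset$. We take
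\[
J=\{i:X_i\in F_{i-1}\}.
\]
Thus $J$ indexes the observations that arrive in a cell which is already full. Each cell contains at most $h$ observations with index outside $J$.

\medskip
\emph{Step 1: the full cells.} Suppose that $F_n$ contains at least $a\sqrt n$ observations. Then so does a union of at most $q$ occupied cells: take all of $F_n$, or any $q$ of its cells. Hence there are $q$ observations whose cells contain at least $k=\lceil a\sqrt n\rceil-q$ of the other observations. Conditioning on these $q$ observations, we bound the probability of this event by
\[
n^q\binom nk\bigl(qU2^{-N}\bigr)^k\le n^q\Bigl(\frac{eqU\sqrt n\,e^{-\ell}}{k}\Bigr)^k=\exp\{-(a+o(1))\sqrt n\,\ell\}.
\]
Here we used $k\sim a\sqrt n$, $\ln q=o(\ell)$ and $q\ln n=O((\ln n)^3)$. Outside this event,
\begin{equation}\label{eq:few}
|J|\le a\sqrt n\qquad\text{and}\qquad F_n\text{ consists of at most }q\text{ cells}.
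\end{equation}

\medskip
\emph{Step 2: the other observations.} Fix $M\in\{N,N+j\}$ and define
\[
Y_i=\one_{\{X_i\notin F_{i-1}\}}K_M(X_i,\cdot)-P_M\bigl(f\one_{\R\setminus F_{i-1}}\bigr),\qquad S_i=\sum_{l\le i}Y_l .
\]
The $Y_i$ are martingale differences with values in $\V_M$. By \eqref{eq:kernel}, only a bounded number of cells contribute at any given point. With \eqref{eq:facts}, this gives the deterministic bounds
\begin{equation}\label{eq:sup}
\sup_x|S_i(x)|=O(2^Mh+n)=O(2^Mh),\qquad
\|Y_i\|^2=\one_{\{i\notin J\}}2^MG(2^MX_i)+O(1).
\end{equation}
Expand the squared norm as
\[
\|S_i\|^2=\sum_{l\le i}\|Y_l\|^2+2T_i,\qquad T_i=\sum_{l\le i}\langle S_{l-1},Y_l\rangle .
\]
By the reproducing property,
\[
\langle S_{l-1},Y_l\rangle=\one_{\{X_l\notin F_{l-1}\}}S_{l-1}(X_l)-\int_{\R\setminus F_{l-1}}S_{l-1}f .
\]
So $(T_i)$ is a real martingale. Its increments are $O(2^Mh)$, and their conditional variances are at most $U\|S_{l-1}\|^2$.

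Let $\epsilon=\ell^{-1/4}$, and let $\sigma$ be the first $i$ such that $|T_i|>\epsilon n2^M$. For $l\le\min(\sigma,n)$ we have $\|S_{l-1}\|^2=O(n2^M)$. The martingale stopped at $\sigma$ therefore has predictable variation $O(n^22^M)$.

We use Freedman's inequality \cite{Freedman}: if a martingale starts at $0$, has increments bounded by $b$ and has predictable variation at most $V$, then its absolute value reaches $u$ with probability at most $2\exp\{-u^2/(2V+2bu)\}$. For constants $c_1,c_2>0$ that depend on $U$ and $\varphi$, it yields
\[
\P(\sigma\le n)\le2\exp\Bigl\{-\frac{c_1\epsilon^2}{2^{-M}+h/n}\Bigr\}\le2\exp\{-c_2\sqrt n\,\ell^{3/2}\}.
\]
Hoeffding's inequality gives $\P(|\widehat\tau_M-\tau_M|>\epsilon)\le2\exp(-2n\epsilon^2/\Gamma^2)$. Both probabilities are negligible compared with the bound of Step~1. Outside the three exceptional events, \eqref{eq:fejer}, \eqref{eq:few} and \eqref{eq:sup} give
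\[
\widehat\tau_M=1+o(1),\qquad \|S_n/n\|^2=(\widehat\tau_M+o(1))\,v_M .
\]

\medskip
\emph{Step 3: the cross terms.} We have
\[
\widehat f_M-f_M=\frac{S_n}{n}+P_M\pi-H,\qquad H=\frac1n\sum_{i=1}^nP_M(f\one_{F_{i-1}}).
\]
By \eqref{eq:few} and \eqref{eq:kernel},
\[
\|H\|^2\le U^2q2^{-N}=U^2qe^{-2\ell}v_N=o(v_M),\qquad \|P_M\pi\|^2\le\Gamma a^2v_M .
\]
By \eqref{eq:sup},
\[
\bigl|\langle S_n/n,P_M\pi\rangle\bigr|=\frac1n\Bigl|\int S_n\,d\pi\Bigr|=O\bigl(v_Mh/\sqrt n\bigr)=o(v_M).
\]
Expanding the square gives $W_M=\widehat\tau_Mv_M+\|P_M\pi\|^2+o(v_M)$, as required.
\end{proof}

Call a sequence of levels $N=N(n)\in\cN$ \emph{high} for $f$ if $v_N/\max\{R_n(f),n^{-1/2}\}\to\infty$. In that case $\ell_N\to\infty$. By \eqref{eq:facts}, the level that attains $R_n(f)$ is eventually below $N$, so that
\begin{equation}\label{eq:smallbias}
b_N(f)\le R_n(f)=o(v_N).
\end{equation}
If $(t_n)$ is admissible, there are high sequences $N^-$ and $N^+$ such that
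\begin{equation}\label{eq:Npm}
v_{N^-}=o(t_n),\qquad t_n=o(v_{N^+}),\qquad \ell_{N^\pm}\sim\ln(t_n\sqrt n).
\end{equation}
Indeed, it suffices to take $v_{N^\pm}\asymp t_n\omega_n^{\pm1}$, with $\omega_n\to\infty$ slowly enough.

\begin{proposition}\label{prop:upper}
Let $\check N$ minimize either criterion \eqref{eq:common}. Let $f$ be a bounded density, let $N_1$ be a high sequence, and put $w=v_{N_1}$. For every $0<a_0<\sqrt{\rho(1)/\Gamma_{D,j}}$ there is a constant $B$ such that, for large $n$,
\[
\P_f\bigl(v_{\check N}+\|\widehat f_{\check N}-f\|^2>Bw\bigr)\le\exp\{-a_0\sqrt n\,\ell_{N_1}\}.
\]
\end{proposition}

\begin{proof}
Choose $a>a_0$ such that $\gamma:=\rho(1)-a^2\Gamma_{D,j}>0$. Let $\eta>0$ be small, with $(1-\eta)a>a_0$.

Write $U=\|f\|_\infty$. The function $f-f_N$ is bounded by $cU$, and its variance under $f$ is at most $Ub_N$. Bernstein's inequality gives, for $\theta\in(0,1)$ and $y>0$,
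\begin{equation}\label{eq:bernstein}
\P_f\Bigl(|L_N|>\theta b_N+\frac{cUy}{\theta n}\Bigr)\le2e^{-y}.
\end{equation}
Take $\theta=1/(4D)$ and $y=a\sqrt n\,\ell_{N_1}$. Note that $y/n=aw\,\ell_{N_1}e^{-\ell_{N_1}}=o(w)$. There are $O(\ln n)$ levels. So, for large $n$, outside an event of probability at most $\exp\{-a_0\sqrt n\,\ell_{N_1}\}$, the conclusion of Proposition~\ref{prop:cluster} holds at every $N\in[N_1,N_{\max}]$, and
\begin{equation}\label{eq:linear}
|L_N|\le\frac{b_N}{4D}+o(w)\qquad\text{for all }N\le N_{\max}+j.
\end{equation}
We work on the event where these statements hold.

Let $N\ge N_1$, and let $\pi$ be the measure given by Proposition~\ref{prop:cluster}. Almost surely, each $X_i$ is a Lebesgue point of all the $\varphi_{M,k}$. Hence $P_M(\pi*\Lambda_\delta)\to P_M\pi$ as $\delta\to0$. By dilation and the definition of $\Gamma_{D,j}$,
\[
D\|P_N\pi\|^2-(D-1)\|P_{N+j}\pi\|^2\le2^N|\pi|^2\,\Gamma_{D,j}\le a^2\Gamma_{D,j}\,v_N .
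\]
The terms $b$ and $L$ in \eqref{eq:common} are $o(w)$, by \eqref{eq:smallbias} and \eqref{eq:linear}. If $\eta$ is small enough and $n$ is large, we obtain
\[
\frac\gamma2\,v_N\le\cC(N)=O(v_N)\quad\text{and}\quad W_N=O(v_N),\qquad N_1\le N\le N_{\max}.
\]
In particular $\cC(\check N)\le\cC(N_1)=O(w)$.

If $\check N\ge N_1$, it follows that $v_{\check N}=O(w)$, and then $b_{\check N}+W_{\check N}=O(w)$.

If $\check N<N_1$, then $\xi_{\check N}\le W_{\check N}\le W_{N_1}=O(w)$ and $\xi_{\check N+j}\ge-\Gamma2^jw$. With \eqref{eq:linear} and $b_{\check N+j}\le b_{\check N}$, this gives $\cC(\check N)\ge b_{\check N}/2-O(w)$. Hence $b_{\check N}+W_{\check N}=O(w)$ in this case too.
\end{proof}

\begin{lem}\label{lem:peak}
Let $f$ be a bounded density and $N$ a high sequence. Let $a>0$, $s\in\mathcal P$ and $m=a/\sqrt n$. There are densities $s_n$ such that $g=g_n=(1-m)f+ms_n$ has the following properties.
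\begin{itemize}
\item[(i)] $2^{-N}\|s_n\|^2\to\|s\|^2$ and $2^{-N}\|P_Ns_n\|^2\to\|P_0s\|^2$.
\item[(ii)] $\|g\|_\infty=O(\sqrt n\,v_N)$, $\ \delta_n(g)=o(v_N)$ and $\ \max_{M\le N}|\tau_M(g)-1|\,v_M=o(v_N)$.
\item[(iii)] $\|g-f\|^2=(a^2\|s\|^2+o(1))\,v_N$ and $r_N(g)=(1+a^2\|s-P_0s\|^2+o(1))\,v_N$.
\item[(iv)] If events $\mathcal A_n$ satisfy $\liminf\P_g(\mathcal A_n)>0$, then $\P_f(\mathcal A_n)\ge\exp\{-(a+o(1))\sqrt n\,\ell_N\}$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $u_0>0$ such that $E=\{f\ge u_0\}$ has positive measure. Let $x_0$ be a point of Lebesgue density of $E$, and put
\[
\bar s_n(x)=2^Ns\bigl(2^Nx-\lfloor2^Nx_0\rfloor\bigr),\qquad s_n=\bar s_n\one_E\Big/\int_E\bar s_n .
\]
The support of $\bar s_n$ lies within $O(2^{-N})$ of $x_0$, so its part outside $E$ has measure $o(2^{-N})$. Hence $\int_E\bar s_n\to1$ and $\|s_n-\bar s_n\|^2=o(2^N)$. This proves (i).

We have $m\|s_n\|_\infty=O(\sqrt n\,v_N)$. Thus $\delta_n(g)=O(v_N^2\ln n)$, which is $o(v_N)$ because $v_N\le(\ln n)^{-2}$. The last part of (ii) follows from $|\tau_M(g)-\tau_M(f)|\le\Gamma m$ and \eqref{eq:fejer}. Property (iii) follows from (i), (ii) and \eqref{eq:smallbias}.

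For (iv), note that $g\le f$ on $\{s_n=0\}$, while $g/f=O(e^{\ell_N})$ on $\{s_n>0\}\subset E$. Let $Y$ be the number of observations in $\{s_n>0\}$. Under $\P_g$ it is binomial, with mean $a\sqrt n+O(n2^{-N})\sim a\sqrt n$. Fix $a'>a$. The event $\mathcal A_n\cap\{Y\le a'\sqrt n\}$ has $\P_g$-probability bounded away from $0$. On this event,
\[
\frac{d\P_g}{d\P_f}\le\exp\bigl\{a'\sqrt n\,(\ell_N+O(1))\bigr\}.
\]
This gives (iv) with $a'$ in place of $a$, and $a'>a$ was arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\emph{(b) implies (a).} We use Bousquet's inequality \cite{Bousquet,Massart}. Consider a countable class of functions $u$ with $|u-\E u(X_1)|\le b$ and $\operatorname{Var}u(X_1)\le V$. With probability at least $1-e^{-y}$,
\[
\sup_u\nu_n(u)\le2\,\E\sup_u\nu_n(u)+\sqrt{\frac{2Vy}{n}}+\frac{4by}{3n}.
\]
The variable $\sqrt{W_N}$ is such a supremum, over a countable dense subset of the unit ball of $\V_N$. We may take $V=U$ and $b=2\sqrt{\Gamma2^N}$, and the expectation is at most $\sqrt{\Gamma v_N}$.

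Let $x\le B\sqrt n$ and $y=x+\ln n$, so that $y\le(B+1)\sqrt n$. Apply also \eqref{eq:bernstein} with $\theta=1/2$. With probability at least $1-3|\cN|e^{-y}$, which exceeds $1-e^{-x}$ for large $n$, we have for all $N\in\cN$
\[
W_N\le2\Gamma(5+3B)^2v_N+\frac{4Uy}{n}\le(\kappa-1)v_N+\frac{4Uy}{n},\qquad |L_N|\le\frac{b_N}{2}+\frac{cUy}{n}.
\]
The level $\widehat N$ minimizes $b_N+L_N-W_N+\kappa v_N$. Hence, on this event,
\[
\tfrac12b_{\widehat N}+v_{\widehat N}\le\min_{N\in\cN}\bigl(\tfrac32b_N+\kappa v_N\bigr)+\frac{cUy}{n}.
\]
The loss is at most $b_{\widehat N}+(\kappa-1)v_{\widehat N}+4Uy/n$, and $b_N\le\|\widehat f_N-f\|^2$. This proves \eqref{eq:hp}.

\medskip
\emph{(a) implies (b).} Suppose that (a) holds and that $x_n/\sqrt n\to\infty$ along a subsequence, to which we restrict $n$. Let $f=\Lambda$, so that \eqref{eq:hp} holds at $f$ with the constant $C_1$. Fix $U\ge2$ such that
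\begin{equation}\label{eq:U}
U>40\,C_1\ln(1+U).
\end{equation}
For a constant $a\ge U^3$ to be chosen, put
\[
m=a/\sqrt n,\qquad\delta=m/U,\qquad g=(1-m)\Lambda+m\Lambda_\delta .
\]
For large $n$ we have $g\le(1+U)f$ everywhere, and $g\le f$ outside $[-\delta,\delta]$. Moreover,
\[
\|g-f\|^2\sim\frac{2Ua}{3\sqrt n},\qquad\|g'\|^2\le4+\frac{4U^3}{m}\le8\sqrt n .
\]

Using \eqref{eq:facts} at the level $N=\lfloor\frac12\log_2n\rfloor$, we get $\E_g\cO_n(g)\le c_0/\sqrt n$, where $c_0$ depends only on $\varphi$. Apply Markov's inequality, and \eqref{eq:hp} at $g$ with $x=1$. With $\P_g$-probability at least $\frac34-e^{-1}>\frac13$,
\[
\|\widetilde f_n-g\|^2\le C_{1+U}(4c_0+1)/\sqrt n .
\]
We choose $a$ so large that $C_{1+U}(4c_0+1)\le Ua/8$. Since $\sqrt{2/3}>2\sqrt{1/8}$, the triangle inequality then gives, for large $n$,
\begin{equation}\label{eq:bigloss}
\|\widetilde f_n-f\|^2\ge\frac{Ua}{8\sqrt n}.
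\end{equation}

Next take $2^M\asymp n^{1/3}$, and write
\[
\widehat f_M-f=(\widehat f_M-P_Mg)+P_M(g-f)+(f_M-f).
\]
Since $\int|g-f|\le2m$, the bounds \eqref{eq:kernel} and \eqref{eq:facts} give $\E_g\cO_n(f)=O(n^{-2/3})$. Also, the number $Y$ of observations in $[-\delta,\delta]$ is binomial under $\P_g$, with mean at most $n(m+2\delta)\le2a\sqrt n$.

Let $\mathcal A$ be the event on which \eqref{eq:bigloss} holds, $\cO_n(f)\le n^{-3/5}$ and $Y\le3a\sqrt n$. For large $n$ we have $\P_g(\mathcal A)\ge1/4$. Therefore
\[
\P_f(\mathcal A)\ge\tfrac14(1+U)^{-3a\sqrt n}>e^{-x},\qquad\text{where }x=4a\sqrt n\,\ln(1+U).
\]
On $\mathcal A$, by \eqref{eq:U} and \eqref{eq:bigloss},
\[
C_1\Bigl[\cO_n(f)+\frac{x+\ln n}{n}\Bigr]\le\frac{5C_1a\ln(1+U)}{\sqrt n}<\|\widetilde f_n-f\|^2 .
\]
Eventually $x\le x_n$, so this contradicts \eqref{eq:hp}.\hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:frontier}}

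(i) Let $a>\sqrt{C/\Gamma_C}$, and choose $s\in\mathcal P$ with $a^2\Psi_C(s)>C$. This condition reads
\[
C\bigl(1+a^2\|s-P_0s\|^2\bigr)<a^2\|s\|^2 .
\]
Apply Lemma~\ref{lem:peak} with the sequence $N=N^+$ of \eqref{eq:Npm}. By \eqref{eq:risk}, the bound $R_n(g)\le r_N(g)$, and parts (ii) and (iii) of the lemma, there is $\theta\in(0,1)$ such that
\[
\limsup_{n\to\infty}\frac{\E_g\|\widetilde f_n-g\|^2}{\|g-f\|^2}<\theta^2 .
\]
By Markov's inequality, the event $\mathcal A_n=\{\|\widetilde f_n-g\|\le\theta\|g-f\|\}$ has $\P_g$-probability bounded away from $0$. On this event, for large $n$,
\[
\|\widetilde f_n-f\|^2\ge(1-\theta)^2\|g-f\|^2>t_n,
\]
because $\|g-f\|^2\asymp v_{N^+}$. Lemma~\ref{lem:peak}(iv) and \eqref{eq:Npm} give $\limsup I_n\le a$. Let $a$ decrease to $\sqrt{C/\Gamma_C}$.

\medskip
(ii) By Lemma~\ref{lem:constants}, we can choose $D\in(1,C)$ and then $j$ so that
\[
\sqrt{D/\Gamma_{D,j}}\ge\sqrt{C/\Gamma_C}-\varepsilon .
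\]
For the rule \eqref{eq:new} we have $\rho(1)=D$. Proposition~\ref{prop:upper}, applied with $N_1=N^-$, therefore gives $\liminf I_n\ge\sqrt{D/\Gamma_{D,j}}$.

It remains to check \eqref{eq:risk}. For this rule $c_N=Dr_N-(D-1)b_{N+j}$, so that
\begin{equation}\label{eq:sandwich}
r_N\le c_N\le Dr_N .
\end{equation}
For any bounded density $g$ and any $\eta\in(0,1)$, Lemma~\ref{lem:typical} gives
\[
(1-\eta)\,r_{\widetilde N}-\Delta\le\cC(\widetilde N)\le(D+\eta)R_n(g)+\Delta,\qquad
\|\widehat f_{\widetilde N}-g\|^2\le(1+\eta)\,r_{\widetilde N}+\Delta .
\]
Choose $\eta$ such that $(1+\eta)(D+\eta)/(1-\eta)\le C$, and take expectations.\hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:pco}}

For PCO we have $\rho(1)=\kappa-1$ and $\Gamma_{1,0}=\Gamma$. Proposition~\ref{prop:upper} with $N_1=N^-$ gives $\liminf I_n\ge a_\kappa$.

If $R_n(f)=o((\ln n)^{-2})$, then $N_{\max}$ is high. There is also a high sequence $N_1$ with $v_{N_1}=o(v_{N_{\max}})$ and $\ell_{N_1}\sim\ell_{N_{\max}}\sim\frac12\ln n$. The same proposition then gives the upper bound in \eqref{eq:nmax}.

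For the lower bounds, let $N$ be any high sequence. Let $a>a_\kappa$, and put $\alpha=a^2\Gamma-(\kappa-1)>0$. Since $\Gamma_1=\Gamma$, there is $s\in\mathcal P$ such that
\[
a^2\|P_0s\|^2-(\kappa-1)\ge\tfrac34\alpha .
\]
Let $g$ be given by Lemma~\ref{lem:peak}. We show that $\widehat N\ge N$ with $\P_g$-probability tending to $1$.

Uniformly in $M<N$, \eqref{eq:facts} gives $m|\langle f_N-f_M,s_n\rangle|=O(n^{-1/2})=o(v_N)$. By \eqref{eq:kernel} and Lemma~\ref{lem:peak}(i),
\begin{align*}
b_M(g)-b_N(g)=\|(P_N-P_M)g\|^2
&\ge m^2\bigl(\|P_Ns_n\|^2-\|P_Ms_n\|^2\bigr)-o(v_N)\\
&\ge a^2\|P_0s\|^2v_N-a^2\Gamma v_M-o(v_N).
\end{align*}
Under $g$ we have $c_M=b_M(g)+(\kappa-\tau_M(g))v_M$. By Lemma~\ref{lem:peak}(ii) and $v_M\le v_N/2$,
\[
c_M-c_N\ge\tfrac34\alpha v_N-\alpha v_M-o(v_N)\ge\bigl(\tfrac14\alpha-o(1)\bigr)v_N .
\]
Moreover $r_M(g)\le c_M+2\Gamma v_N$, and both $c_N$ and $r_N(g)$ are $O(v_N)$. Lemma~\ref{lem:typical}, applied to $g$, gives for all $M<N$
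\[
\cC(M)-\cC(N)\ge(1-\eta)(c_M-c_N)-\eta\,O(v_N)-2\Delta,
\]
where the implied constant does not depend on $\eta$. Fix $\eta$ small. Since $\E_g\Delta=o(v_N)$, we obtain $\P_g(\widehat N\ge N)\to1$. Taking $N=N_{\max}$, using Lemma~\ref{lem:peak}(iv) and letting $a$ decrease to $a_\kappa$ completes the proof of \eqref{eq:nmax}.

Finally take $N=N^+$, and let $u=P_Ns_n/\|P_Ns_n\|$. On $\{\widehat N\ge N\}$ we have $u\in\V_{\widehat N}$, so that
\[
\|\widehat f_{\widehat N}-f\|\ge\langle\widehat f_{\widehat N}-f,u\rangle=\frac1n\sum_{i=1}^nu(X_i)-\langle f,u\rangle .
\]
Under $\P_g$, the right-hand side has mean $m\langle s_n-f,u\rangle\sim a\|P_0s\|\sqrt{v_N}$. Its variance is at most $\|g\|_\infty/n=o(v_N)$. Since $t_n=o(v_N)$, it follows that $\P_g(\|\widehat f_{\widehat N}-f\|^2>t_n)\to1$. Lemma~\ref{lem:peak}(iv) gives $\limsup I_n\le a$ for every $a>a_\kappa$.\hfill$\qed$

\subsection{Proof of Corollary~\ref{cor:compare}}

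(i) For the Haar system, $C_\varphi\ge3$ and $\tau_N=1$. Thus $c_N=b_N+(\kappa-1)v_N$ satisfies \eqref{eq:sandwich} with $\kappa-1$ in place of $D$. The argument that follows \eqref{eq:sandwich} gives every leading constant $C>\kappa-1$. Since $\Gamma_C=\Gamma=1$, the second assertion follows from Theorem~\ref{thm:frontier}(i), on letting $C$ decrease to $\kappa-1$.

\medskip
(ii) By Lemma~\ref{lem:constants}(iii) and Theorem~\ref{thm:frontier}(ii), it suffices to prove that $C\ge\kappa-1$. Fix $\theta\in(0,\kappa-1)$, and take levels with $2^N\asymp\sqrt n$ and $2^{M_0}\asymp n^{1/3}$.

Let $\psi$ be a bounded, compactly supported mother wavelet associated with $\varphi$; it has integral zero. Let $u$ be a multiple of the sum of those $\psi_{N-1,k}$ that are supported in $[-\frac12,\frac12]$, normalized so that $\|u\|^2=\theta v_N$. Then $u\in\V_N\ominus\V_{N-1}$ and $\|u\|_\infty\to0$. Hence $g=\Lambda+u$ is a density for large $n$, and $\delta_n(g)=o(v_N)$.

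By \eqref{eq:facts}, $b_{M_0}(\Lambda)=o(v_N)$. Under $g$, the quantities $c_{M_0}$, $r_{M_0}$ and $b_{N-1}$ are therefore all equal to $(\theta+o(1))v_N$. By \eqref{eq:fejer}, uniformly in $M\ge N$,
\[
c_M=(\kappa-1+o(1))\,v_M,\qquad r_M=(1+o(1))\,v_M .
\]
Lemma~\ref{lem:typical} with a small $\eta$ shows that $\P_g(\widehat N<N)\to1$. So the risk of PCO at $g$ is at least $(\theta-o(1))v_N$, whereas $R_n(g)\le(1+o(1))v_N$. Inequality \eqref{eq:risk} forces $C\ge\theta$, and $\theta<\kappa-1$ was arbitrary.\hfill$\qed$

\end{document}
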